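\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\bm{\epsilon}}
\newcommand{\teps}{\tilde{\bm{\epsilon}}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Loss Surface of Residual Networks at Finite Size:\\ The Pure Model Has the Most Critical Points of Every Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the spin glass description of neural networks, a conventional network is a pure model and a residual network is a mixture. Littwin and Wolf observed that, among spherical mixtures of bounded degree, the pure model maximizes the limiting growth rate of the mean number of critical points of fixed index. We prove that it maximizes the mean number itself, in every dimension and for every index. The theorem allows any number of weight groups, each ranging over an arbitrary closed submanifold of a sphere, so it applies to layers that do not share weights. On a single sphere we bound the ratio of the two means by an explicit exponential factor, whose dependence on the dimension is optimal. The pure model also maximizes the mean number of local minima below any given loss level, and we show that the corresponding statement is false for every other index.
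\end{abstract}

\section{Introduction}

A Residual Network, or ResNet \citep{he}, adds the input of each block to its output. Expanding these sums gives a collection of paths of different lengths, which \citet{veit} interpreted as an ensemble. \citet{lw} combined this picture with the approximations of \citet{chor} and modeled the loss of a ResNet by a mixed spherical spin glass. Their main theorem says that the pure $p$-spin model, which stands for a conventional network of depth $p$, has the largest asymptotic complexity among mixtures of degree at most $p$.

That theorem compares exponential growth rates as the number of weights tends to infinity. It gives no inequality for a network of a given size. It also keeps the index fixed, ignores the value of the loss, and requires all layers to draw their weights from one vector on one sphere.

A good deal is known about each model separately. On the sphere, the mean number of critical points is an explicit integral over the Gaussian Orthogonal Ensemble (GOE) \citep{fyo04,abc,ab,cs}, and depends on a single parameter of the covariance \citep{fyo13}. For the pure model there are concentration results \citep{subag,sz} and non-asymptotic estimates \citep{adc}. On products of spheres, growth rates were studied by \citet{ac}, \citet{mck} and \citet{hs}. We know of no earlier result that orders the mean counts of different mixtures, index by index, in every dimension.

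We prove such an ordering. To each mixture we attach a matrix with one row per weight group, and we show that the mean number of critical points of each index is monotone in every entry of this matrix (Thm.~\ref{the:mono}). In particular, it increases with the scale parameters of Batch Normalization \citep{ioffe}. The pure model maximizes all entries at once, which gives our main result (Thm.~\ref{the:main}). We then bound the gap on the sphere (Thm.~\ref{the:gap}), and show that local minima are the only critical points for which the comparison holds below every loss level (Thm.~\ref{the:saddle}).

No GOE formula is available in this generality. Our main tool is instead the Gaussian interpolation of \citet{slepian} and \citet{kahane}, applied to the Kac--Rice integrand. This integrand is not convex. However, \citet{sverak} discovered, in the calculus of variations, that it is quasiconvex on symmetric matrices, and his theorem suggested the Gaussian inequality that we prove and use here.

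\section{A recap of \citet{lw}}
\label{sec:recap}

We recall the model and the theorem to be improved. Our symbols are listed in Appendix~\ref{sec:notations}.

The output of a ReLU network of depth $p$ is a sum over paths. Each ReLU gate is replaced by its mean $\rho$, and four approximations from \citet{chor} are applied.
\begin{description}
\item[A1] Different paths carry independent standard Gaussian inputs.
\item[A2] The whole network uses only $\Lambda$ distinct weights.
\item[A3] These weights are spread evenly over the connections.
\item[A4] The vector of distinct weights lies on a sphere.
\end{description}
Up to normalization, the loss becomes the centered Gaussian field on the unit sphere $\mathbb{S}^{\Lambda-1}$ with covariance $\sum_r\epsilon_r^2\langle w,w'\rangle^r$, where $\sum_r\epsilon_r^2=1$. A conventional network has $\epsilon_p=1$. A ResNet has
\begin{equation}\label{eq:shared}
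\epsilon_r\propto\binom{p-1}{r-1}\beta^r,\qquad 1\le r\le p,
\end{equation}
where $\beta>0$ is proportional to the scale of the weights.

Let $v'=\sum_r r\epsilon_r^2$, $v''=\sum_r r(r-1)\epsilon_r^2$ and $t=v''/v'$. Suppose that $\epsilon_1=0$, so that $t\ge1$. By Corollary~1.1 of \citet{ab}, the mean number of critical points of a fixed index $k$ is $e^{\Lambda\theta(t)+o(\Lambda)}$, where
\begin{equation}\label{eq:theta}
\theta(t)=\frac12\log t-\frac{t-1}{t+1},\qquad
\theta'(t)=\frac1{2t}-\frac{2}{(t+1)^2}=\frac{(t-1)^2}{2t(t+1)^2}.
\end{equation}
We extend $\theta$ by zero to $0\le t<1$.

Theorem~5 of \citet{lw} states that, among mixtures of degrees $2,\dots,p$, this rate is maximized by $\epsilon_p=1$. The argument printed there evaluates $\min_r (r-2)/r$ at $r=p$ rather than at $r=2$. The statement is nevertheless correct, since $\theta$ is increasing and $t\le p-1$.

\section{Residual nets and multi-species spin glass models}
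\label{sec:model}

We divide the weights into $m\ge1$ groups. The weights $w_s$ of group $s$ range over a smooth compact submanifold $M_s$, without boundary, of the unit sphere of $\R^{\Lambda_s}$. Examples are the whole sphere, matrices whose rows have a fixed norm, and rescaled orthogonal matrices. Put
\[
M=M_1\times\dots\times M_m,\qquad n_s=\dim M_s\ge1,\qquad n=\textstyle\sum_s n_s .
\]

\begin{definition}
A mixture is a finitely supported family $\eps=(\epsilon_r)$ of nonnegative numbers, indexed by $r\in\mathbb{Z}_{\ge0}^m\setminus\{0\}$, such that $\sum_r\epsilon_r^2=1$ and $\sum_r r_s\epsilon_r^2>0$ for every $s$. Its Hamiltonian is
\begin{equation}\label{eq:H}
H(w)=\sum_r\epsilon_r\big\langle J^r,\;w_1^{\otimes r_1}\otimes\dots\otimes w_m^{\otimes r_m}\big\rangle,
\end{equation}
where all entries of the tensors $J^r$ are independent standard Gaussians. For $0\le k\le n$, let $\C_k(u,\eps)$ be the mean number of critical points of $H|_M$ with index $k$ and value at most $u$. We write $\C_k(\eps)=\C_k(\infty,\eps)$.
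\end{definition}

The covariance of $H$ is $\xi(\langle w_1,w_1'\rangle,\dots,\langle w_m,w_m'\rangle)$, where $\xi(q)=\sum_r\epsilon_r^2\prod_sq_s^{r_s}$. The model of Sec.~\ref{sec:recap} is the case $m=1$, $M=\mathbb{S}^{\Lambda-1}$.

Several groups allow us to drop {\bf A2} and {\bf A3}. For example, let layer $l$ be a single-channel circular convolution with its own unit-norm filter $w_l$. Multiply its output by a gain $\lambda_l>0$, which is the batch normalization scale divided by a frozen normalizing factor. Place an identity connection around each layer $l\ge2$, and sum the units of the last layer. A path then consists of an output position, a set $R\ni1$ of traversed layers, and one filter entry for each $l\in R$. With mean gates and {\bf A1}, the output is a constant multiple of $\sum_R(\prod_{l\in R}\rho\lambda_l)\langle J^R,\bigotimes_{l\in R}w_l\rangle$. This is Eq.~\ref{eq:H} with $m=p$ and
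\begin{equation}\label{eq:layered}
\xi(q)=\prod_{l=1}^p(1-a_l+a_lq_l),\qquad a_1=1,\qquad a_l=\frac{\rho^2\lambda_l^2}{1+\rho^2\lambda_l^2}\quad(l\ge2).
\end{equation}
Other patterns of skip connections give other polynomials of degree at most one in each variable. The conventional network has $\xi(q)=q_1\cdots q_p$.

\begin{definition}
Let $v_s'=\partial_s\xi(1,\dots,1)$ and $v_{ss'}''=\partial_s\partial_{s'}\xi(1,\dots,1)$. The interaction matrix of $\eps$ is
\begin{equation}
T_{ss'}=\frac{v''_{ss'}}{\sqrt{v_s'v_{s'}'}},\qquad 1\le s,s'\le m .
\end{equation}
\end{definition}

For $m=1$ this is the ratio $t$. The matrix $\mathrm{diag}(v')-v''$, which is congruent to $I-T$, appears in the trivialization criterion of \citet{hs}.

Let $\Sym_n$ be the space of real symmetric $n\times n$ matrices with the Frobenius inner product, and let $i(A)$ be the number of negative eigenvalues of $A$. Define the continuous functions
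\begin{equation}
F_k(A)=|\det A|\,\one\{i(A)=k\},\qquad \Psi_k=\sum_{j=0}^k(-1)^{k-j}F_j .
\end{equation}
At $w\in M$, choose an orthonormal tangent basis $e_1,\dots,e_n$ such that each $e_i$ is tangent to one factor $M_{s(i)}$. Let $B_{ij}$ be the second fundamental form of $M$ in $\bigoplus_s\R^{\Lambda_s}$, evaluated at $(e_i,e_j)$. Let $D$ be the diagonal matrix with $D_{ii}=(v'_{s(i)})^{1/2}$.

\begin{lemma}\label{lem:kr}
Let $X=X(w)=D^{-1/2}\nabla^2H(w)D^{-1/2}$, where $\nabla^2$ is the Riemannian Hessian. For $u\in(-\infty,\infty]$,
\begin{equation}\label{eq:kr}
\C_k(u,\eps)=(2\pi)^{-n/2}\int_M\E\big[\one\{H(w)\le u\}F_k(X(w))\big]\,dw .
\end{equation}
Moreover, $\E[H(w)X]=-D$ and
\begin{equation}\label{eq:cov}
\E[X_{ij}X_{i'j'}]=\langle B_{ij},B_{i'j'}\rangle+T_{s(i)s(i')}\delta_{ij}\delta_{i'j'}+T_{s(i)s(j)}(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}).
\end{equation}
The support of $X$ is a linear subspace of $\Sym_n$. It contains $D$, and it contains every $A$ such that $A_{ij}=0$ whenever $T_{s(i)s(j)}=0$.
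\end{lemma}

\noindent{\it The proofs are collected in Appendix~\ref{sec:proofs}.}

The scaling in Lemma~\ref{lem:kr} separates the geometry from the mixture. The first term of Eq.~\ref{eq:cov} depends only on $M$. The remainder depends only on $T$, and is symmetric in all four indices.

\section{Dynamic behavior of the number of critical points}

\citet{lw} argue that training moves the mixture toward higher degrees. The next theorem describes how the landscape responds to a change of mixture. A tilde marks the quantities attached to $\teps$.

\begin{theorem}\label{the:mono}
Let $\eps,\teps$ be mixtures with $T_{ss'}\le\tilde T_{ss'}$ for all $s,s'$.
\begin{enumerate}
\item There are $\Delta_0,\dots,\Delta_{n-1}\ge0$ such that, with $\Delta_{-1}=\Delta_n=0$,
\[
\C_k(\teps)-\C_k(\eps)=\Delta_{k-1}+\Delta_k\qquad(0\le k\le n).
\]
\item Suppose that $T\ne\tilde T$ and that all off-diagonal entries of $\tilde T$ are positive. Then $\Delta_0>0$. If, in addition, all diagonal entries of $\tilde T$ are positive or $n_1=\dots=n_m$, then $\Delta_0,\dots,\Delta_{n-1}$ are all positive.
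\item If $v_s'\le\tilde v_s'$ for all $s$, then $\C_0(u,\eps)\le\C_0(u,\teps)$ for every $u$.
\end{enumerate}
\end{theorem}

Item 1 says that, on average, the additional critical points come in pairs of adjacent indices. The hypothesis is entrywise, and $\tilde T-T$ need not be positive semidefinite. This is essential for Eq.~\ref{eq:layered}, where the diagonal of $T$ vanishes.

\subsection{Batch normalization}

In both ResNet models, raising a scale parameter can only raise the entries of $T$.

\begin{corollary}\label{cor:bn}
Let $p\ge2$, $0\le k\le n$ and $u\in\R$.
\begin{enumerate}
\item In the model of Eq.~\ref{eq:shared}, $\C_k(\eps)$ is strictly increasing in $\beta$.
\item In the model of Eq.~\ref{eq:layered}, $\C_k(\eps)$ is nondecreasing in each of $\lambda_2,\dots,\lambda_p$. It is strictly increasing if $k=0$ or $n_1=\dots=n_p$.
\end{enumerate}
In both models, $\C_0(u,\eps)$ is nondecreasing in the same parameters.
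\end{corollary}

Item 1 proves, at every size and index, the trend that Fig.~1(f) of \citet{lw} displays for the limiting rate. Item 2 shows that the trend holds one layer at a time.

\subsection{The mechanism behind the monotonicity}

Thm.~\ref{the:mono} rests on an inequality for Gaussian matrices. For $0\le k<n$, let $Z_k$ be the set of $A\in\Sym_n$ with $i(A)=k$ and a one-dimensional kernel. For such $A$, let $y_A$ be a unit vector in the kernel.

\begin{lemma}\label{lem:comp}
Let $X,Y$ be centered Gaussian elements of $\Sym_n$, possibly degenerate. Suppose that the tensor
\[
S_{iji'j'}=\E[Y_{ij}Y_{i'j'}]-\E[X_{ij}X_{i'j'}]
\]
is symmetric in all four indices, and that $Q(y)=\sum S_{iji'j'}y_iy_jy_{i'}y_{j'}\ge0$ for all $y\in\R^n$.
\begin{enumerate}
\item $\E\Psi_k(X)\le\E\Psi_k(Y)$ for $0\le k\le n$, with equality for $k=n$.
\item For $k<n$, the inequality is strict if the support of $Y$ contains a positive definite matrix and a matrix $A\in Z_k$ with $Q(y_A)>0$.
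\item Let $U,V$ be standard Gaussians such that $(U,X)$ and $(V,Y)$ are Gaussian and $\E[UX]-\E[VY]$ is positive semidefinite. Then, for every $u$,
\[
\E[\one\{U\le u\}F_0(X)]\le\E[\one\{V\le u\}F_0(Y)].
\]
\end{enumerate}
\end{lemma}

Away from singular matrices, $F_k$ is locally $0$ or $\pm\det$. A fully symmetric change of covariance has no effect on the mean of a determinant, a cancellation familiar from the computation of expected Euler characteristics \citep{at}. The whole effect therefore comes from the creases of $F_k$, where an eigenvalue crosses zero, and there it has the sign of $Q(y_A)$.

\section{The loss surface of ensembles at finite size}

Fix positive integers $p_1,\dots,p_m$. A mixture is \emph{admissible} if $\epsilon_r=0$ unless $r_s\le p_s$ for all $s$. The pure mixture $\eps^*$ puts all its weight on $r=(p_1,\dots,p_m)$.

\begin{theorem}[Main theorem]\label{the:main}
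For every $M$ as in Sec.~\ref{sec:model} and every admissible mixture $\eps$, the following hold.
\begin{enumerate}
\item $\C_k(\eps)\le\C_k(\eps^*)$ for every $0\le k\le n$.
\item If $\eps\ne\eps^*$, the inequality is strict for $k=0$. It is strict for every $k$ if $\min_sp_s\ge2$ or $n_1=\dots=n_m$, and in particular if $m=1$.
\item $\C_0(u,\eps)\le\C_0(u,\eps^*)$ for every $u\in\R$.
\end{enumerate}
\end{theorem}

Taking $M=\mathbb{S}^{\Lambda-1}$, fixing $k$, and passing to growth rates in item 1 recovers the inequality of \citet{lw}. Taking $m=p$ and all $p_s=1$ shows that, in the layered model, every nonempty pattern of skip connections strictly lowers the mean number of local minima, and none raises the mean number of saddles of any index.

On the sphere we can say how large the reduction is.

\begin{theorem}\label{the:gap}
Let $m=1$, $M=\mathbb{S}^{\Lambda-1}$, $\Lambda\ge2$ and $0\le k\le\Lambda-1$. If $t\le\tilde t$, then
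\begin{equation}\label{eq:gap}
\C_k(\eps)\le\exp\big\{-(\Lambda-1)\big(\theta(\tilde t)-\theta(t)\big)\big\}\,\C_k(\teps).
\end{equation}
In particular, a mixture of degree at most $p$ satisfies $\C_k(\eps)\le e^{-(\Lambda-1)(\theta(p-1)-\theta(t))}\C_k(\eps^*)$. For each $\Lambda$ and $k$, the coefficient $\Lambda-1$ is the largest for which Eq.~\ref{eq:gap} holds for all such pairs of mixtures.
\end{theorem}

Thus the difference of the limiting rates bounds the ratio at every size and index, with no error term and no prefactor.

It remains to ask whether item 3 of Thm.~\ref{the:main} extends to other indices. It does not, even on the sphere.

\begin{theorem}\label{the:saddle}
Let $m=1$, $M=\mathbb{S}^{\Lambda-1}$, $p_1=p\ge2$ and $1\le k\le\Lambda-1$. The mixture with $\epsilon_{p-1}^2=1/3$ and $\epsilon_p^2=2/3$ satisfies
\[
\lim_{u\to-\infty}\frac{\C_k(u,\eps)}{\C_k(u,\eps^*)}=\infty .
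\]
\end{theorem}

Hence, on the sphere and for $p\ge2$, the pure model maximizes $\C_k(u,\cdot)$ at all levels $u$ if and only if $k=0$. In the pure model, the value of the loss determines the shift of the Hessian spectrum, so a very low critical point is almost always a minimum. Mixing loosens this link.

\section{Conclusion}

The extremality of the pure model is an exact inequality. It needs neither a large dimension, a bounded index, rotational symmetry, nor weight sharing between layers, and it follows from the monotonicity of the critical point counts in the interaction matrix. Our results concern mean counts in Gaussian models, so their bearing on real networks still depends on {\bf A1} and on the averaging of the gates. The explicit gap of Thm.~\ref{the:gap} is proved for one sphere, and we leave its analogue for several groups open.

\appendix

\section{Summary of notations}
\label{sec:notations}

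\begin{center}
\begin{tabular}{ll}
{\bf SYMBOL}&{\bf DESCRIPTION}\\ \hline
$m$, $p_s$&Number of weight groups, and the degree bound for group $s$\\
$M_s$, $M$&Weight manifold of group $s$, and the product of these manifolds\\
$n_s$, $n$&Their dimensions ($n=\Lambda-1$ for a single sphere)\\
$\eps$, $\eps^*$&A mixture, and the pure mixture\\
$H$, $\xi$&The Hamiltonian, of unit variance, and its covariance polynomial\\
$v_s'$, $v_{ss'}''$&First and second derivatives of $\xi$ at $(1,\dots,1)$\\
$T$, $t$&Interaction matrix, and its only entry when $m=1$\\
$\C_k(u,\eps)$&Mean number of critical points of index $k$ with $H\le u$\\
$s(i)$, $D$&Group of the tangent vector $e_i$, and $\mathrm{diag}\big((v'_{s(i)})^{1/2}\big)$\\
$B_{ij}$&Second fundamental form of $M$\\
$F_k$, $\Psi_k$&$|\det|$ restricted to index $k$, and its alternating sums\\
$Z_k$, $y_A$&Matrices of index $k$ and corank one, and a unit kernel vector\\
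$\beta$, $\lambda_l$, $\rho$&Global scale, gain of layer $l$, and mean of a gate\\
\end{tabular}
\end{center}

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:kr}]
Regard $H$ as a polynomial on the ambient space. Write $\partial_x$ for its Euclidean derivative at $w$ in direction $x$, and $\partial_i=\partial_{e_i}$. Differentiating the covariance gives, for $x\in\R^{\Lambda_s}$ and $x'\in\R^{\Lambda_{s'}}$,
\begin{align*}
\E[H\,\partial_xH]&=v_s'\langle x,w_s\rangle,\\
\E[\partial_xH\,\partial_{x'}H]&=v_s'\delta_{ss'}\langle x,x'\rangle+v_{ss'}''\langle x,w_s\rangle\langle x',w_{s'}\rangle .
\end{align*}
We also have
\[
\E[\partial_i\partial_jH(w)\,H(w')]=(\partial_{s(i)}\partial_{s(j)}\xi)\,\langle e_i,w'\rangle\langle e_j,w'\rangle,
\]
which vanishes to second order at $w'=w$. Hence the variables $\partial_i\partial_jH$ are independent of $H(w)$ and of all first derivatives at $w$, and
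\begin{equation}\label{eq:flat}
\E[\partial_i\partial_jH\;\partial_{i'}\partial_{j'}H]=v''_{s(i)s(j)}(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}).
\end{equation}

The Riemannian Hessian is $(\nabla^2H)_{ij}=\partial_i\partial_jH+\partial_{B_{ij}}H$. The vector $B_{ij}$ is zero unless $s(i)=s(j)=s$. In that case it lies in $\R^{\Lambda_s}$ and is normal to $M_s$, and differentiating $|w_s|^2=1$ twice gives $\langle B_{ij},w_s\rangle=-\delta_{ij}$. Consequently,
\[
\E[H\,\partial_{B_{ij}}H]=-v'_{s(i)}\delta_{ij},\qquad
\E[\partial_{B_{ij}}H\,\partial_{B_{i'j'}}H]=v'_{s(i)}\langle B_{ij},B_{i'j'}\rangle+v''_{s(i)s(i')}\delta_{ij}\delta_{i'j'} .
\]
Dividing the $(i,j)$ entry of the Hessian by $(v'_{s(i)}v'_{s(j)})^{1/4}$ yields Eq.~\ref{eq:cov} and $\E[HX]=-D$. The same formulas show that $\nabla H=(\partial_iH)_i$ has covariance $D^2$ and is independent of $(H,\nabla^2H)$.

We now use the Kac--Rice formula \citep[Theorems 6.2 and 6.4 and Proposition 6.5, applied in charts]{aw}. It states that a smooth Gaussian field on $M$ whose gradient has a density $f_w$ at every $w$ is almost surely Morse, and that
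\[
\C_k(u,\eps)=\int_M\E\big[\one\{H\le u\}F_k(\nabla^2H)\,\big|\,\nabla H=0\big]f_w(0)\,dw .
\]
Here $f_w(0)=(2\pi)^{-n/2}/\det D$. By Sylvester's law of inertia, $F_k(\nabla^2H)=\det D\cdot F_k(X)$. This proves Eq.~\ref{eq:kr}.

The support of a centered Gaussian vector is a linear subspace, so that of $X$ contains $-\E[HX]=D$. Finally, the rescaled matrix $(\partial_i\partial_jH)$ is an independent summand of $X$. By Eq.~\ref{eq:flat}, its entries with $i\le j$ are independent, with variances $(1+\delta_{ij})T_{s(i)s(j)}$. The last claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
View $S$ as a self-adjoint operator on $\Sym_n$, and let $L=\mathrm{div}(S\nabla)$. Equivalently,
\[
L\phi(A)=\E\, d^2\phi(A)[Y,Y]-\E\, d^2\phi(A)[X,X].
\]
As a polynomial in $n^2$ free entries, the determinant satisfies $\partial_{ij}\partial_{i'j'}\det=-\partial_{ij'}\partial_{i'j}\det$. Since $S$ is symmetric under $j\leftrightarrow j'$, we have $L\det=0$.

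\emph{Step 1: the creases.} Let $\Sigma$ be the closed set of matrices of corank at least two. Near $A\in Z_k$, the eigenvalue closest to zero is a smooth function $\zeta$, with $\nabla\zeta(A)=y_Ay_A^\top$. Thus $Z_k$ is a smooth hypersurface with unit normal $y_Ay_A^\top$. The index is $k$ on one side of it and $k+1$ on the other. Let $\pi(A)$ be the absolute value of the product of the nonzero eigenvalues of $A$, an empty product being $1$. Define the nonnegative measure
\[
d\mu_k=\pi(A)\,Q(y_A)\,d\sigma(A)\quad\text{on }Z_k,
\]
where $\sigma$ is surface measure, and put $\mu_{-1}=\mu_n=0$.

Let $\Omega_k$ be the open set of invertible matrices of index $k$. Outside $\Sigma$, its boundary is $Z_{k-1}\cup Z_k$, where $Z_{-1}=Z_n=\emptyset$. On $\Omega_k$ we have $F_k=(-1)^k\det$, so $LF_k=0$ there. On the boundary $F_k=0$, and its gradient from the inside is $-\pi(A)\nu$, where $\nu=\pm y_Ay_A^\top$ is the outer normal. Also $\langle S\nu,\nu\rangle=Q(y_A)$. For $\phi\in C_c^\infty(\Sym_n\setminus\Sigma)$, the divergence theorem therefore gives
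\[
\int F_k\,L\phi=\int_{Z_{k-1}\cup Z_k}\big(F_k\langle S\nabla\phi,\nu\rangle-\phi\langle S\nabla F_k,\nu\rangle\big)\,d\sigma=\int\phi\,d(\mu_{k-1}+\mu_k).
\]
Taking alternating sums, we obtain
\begin{equation}\label{eq:dist}
\int\Psi_k\,L\phi=\int\phi\,d\mu_k\qquad(0\le k\le n).
\end{equation}

\emph{Step 2: the set $\Sigma$ does not contribute.} If $n=1$, then $\Sigma$ is empty. Otherwise, a matrix within distance $3\delta$ of $\Sigma$ has two eigenvalues in $[-3\delta,3\delta]$. In eigenvalue coordinates, Lebesgue measure has density proportional to $\prod_{i<j}|\zeta_i-\zeta_j|$. Within a fixed ball, these matrices therefore have volume $O(\delta^3)$.

Mollify the indicator of the $2\delta$-neighborhood of $\Sigma$ at scale $\delta$. The result is a smooth function $0\le\chi_\delta\le1$ that equals $1$ near $\Sigma$, vanishes outside the $3\delta$-neighborhood, and has first and second derivatives of size $O(\delta^{-2})$. For $0\le\phi\in C_c^\infty(\Sym_n)$, it follows that $\int\Psi_kL(\chi_\delta\phi)=O(\delta)$. Apply Eq.~\ref{eq:dist} to $(1-\chi_\delta)\phi$ and let $\delta\to0$. Fatou's lemma shows that $\int\phi\,d\mu_k<\infty$, and dominated convergence then gives Eq.~\ref{eq:dist} for $\phi$.

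\emph{Step 3: item 1.} Let $\kappa_\eta$ be a standard radial mollifier on $\Sym_n$, positive exactly on the open ball of radius $\eta\le1$. Put $\Psi_k^\eta=\Psi_k*\kappa_\eta$. This function is smooth, and it and its derivatives grow polynomially. By Step 2, $L\Psi_k^\eta=\mu_k*\kappa_\eta\ge0$.

Take $X,Y$ independent, and let $X_\tau=\sqrt{1-\tau}X+\sqrt\tau Y$. Gaussian integration by parts gives
\begin{equation}\label{eq:interp}
\E\Psi_k^\eta(Y)-\E\Psi_k^\eta(X)=\frac12\int_0^1\E\big[(\mu_k*\kappa_\eta)(X_\tau)\big]\,d\tau .
\end{equation}
The right side is nonnegative, and it is zero for $k=n$. As $\eta\to0$, $\Psi_k^\eta\to\Psi_k$ pointwise under a uniform polynomial bound. Item 1 follows by dominated convergence.

\emph{Step 4: item 2.} For $0<\tau<1$, the support of $X_\tau$ is the sum $\mathcal V$ of the supports of $X$ and $Y$. Its density on $\mathcal V$ is bounded below on bounded sets, uniformly in $\tau\in[1/3,2/3]$. Let $A\in Z_k\cap\mathcal V$ have $Q(y_A)>0$, and let $P\in\mathcal V$ be positive definite. The derivative of $\zeta$ at $A$ in direction $P$ is $y_A^\top Py_A>0$. Hence $Z_k\cap\mathcal V$ is a smooth hypersurface of $\mathcal V$ near $A$.

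Choose a compact neighborhood $K$ of $A$ in this hypersurface, so small that the density of $\mu_k$ is bounded below on a neighborhood of $K$ in $Z_k$. There is then $c>0$ such that, for all small $\eta$ and all $\tau\in[1/3,2/3]$,
\[
\mathbb P\big(\mathrm{dist}(X_\tau,K)\le\eta/2\big)\ge c\eta,\qquad
(\mu_k*\kappa_\eta)(A')\ge c/\eta\quad\text{if }\mathrm{dist}(A',K)\le\eta/2 .
\]
For the second bound, put $d=\dim\Sym_n$ and take the ball of radius $\eta/4$ around a point of $K$ nearest to $A'$. Its $\mu_k$-measure is at least a constant times $\eta^{d-1}$, and on it $\kappa_\eta(A'-\cdot)$ is at least a constant times $\eta^{-d}$. The right side of Eq.~\ref{eq:interp} is thus at least $c^2/6$ for all small $\eta$, which proves item 2.

\emph{Step 5: item 3.} Take the pairs $(U,X)$ and $(V,Y)$ independent. Put $U_\tau=\sqrt{1-\tau}U+\sqrt\tau V$ and $P=\E[UX]-\E[VY]$. Let $g\ge0$ be smooth, nonincreasing, and constant near $\pm\infty$. Recall that $\Psi_0=F_0$. Since $U$ and $V$ have the same variance, no term with $g''$ appears, and
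\[
\frac{d}{d\tau}\E\big[g(U_\tau)\Psi_0^\eta(X_\tau)\big]
=\frac12\E\big[g(U_\tau)L\Psi_0^\eta(X_\tau)\big]-\E\big[g'(U_\tau)\langle\nabla\Psi_0^\eta(X_\tau),P\rangle\big].
\]
Adding a positive semidefinite matrix preserves positive definiteness and does not decrease the determinant of a positive definite matrix. So $F_0$, and hence $\Psi_0^\eta$, is nondecreasing in direction $P$. As $g'\le0$, both terms on the right are nonnegative. Integrate over $\tau$, let $\eta\to0$, and let $g$ decrease to $\one_{(-\infty,u]}$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{the:mono}]
Fix $w\in M$, and let $X$ and $Y$ be the matrices of Lemma~\ref{lem:kr} for $\eps$ and $\teps$. In the difference $S$ of their covariances, the terms $\langle B_{ij},B_{i'j'}\rangle$ cancel. What remains is a sum over the three pairings of the four indices. Each pairing contributes its two Kronecker deltas times the entry of $\tilde T-T$ indexed by the groups of the two pairs. Thus $S$ is fully symmetric, and
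\begin{equation}\label{eq:Q}
Q(y)=3\sum_{s,s'}(\tilde T_{ss'}-T_{ss'})\,|y^{(s)}|^2\,|y^{(s')}|^2\ge0,
\end{equation}
where $y^{(s)}$ consists of the coordinates of $y$ in group $s$.

1. Put $\Psi_{-1}=0$ and
\[
\Delta_k=(2\pi)^{-n/2}\int_M\big(\E\Psi_k(Y(w))-\E\Psi_k(X(w))\big)\,dw .
\]
Item 1 of Lemma~\ref{lem:comp} gives $\Delta_k\ge0$ and $\Delta_n=0$. The claim follows from Eq.~\ref{eq:kr} and $F_k=\Psi_{k-1}+\Psi_k$.

2. We verify the hypothesis of item 2 of Lemma~\ref{lem:comp} at every $w$. By Lemma~\ref{lem:kr}, the support of $Y$ contains the positive definite matrix $\tilde D$. Choose $s,s'$, possibly equal, with $\tilde T_{ss'}>T_{ss'}$. Let $\Gamma$ be the graph on $\{1,\dots,n\}$ that joins $i\ne j$ when $\tilde T_{s(i)s(j)}>0$.

Let $P$ be minus the adjacency matrix of a spanning subgraph of $\Gamma$. Suppose that its $(k+1)$-th smallest eigenvalue $\zeta$ is simple, with an eigenvector $y$ such that $y^{(s)}\ne0$ and $y^{(s')}\ne0$. Then
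\[
A=\tilde D^{1/2}(P-\zeta I)\tilde D^{1/2}=\tilde D^{1/2}P\tilde D^{1/2}-\zeta\tilde D
\]
lies in $Z_k$ and, by Lemma~\ref{lem:kr}, in the support of $Y$. Its kernel is spanned by $\tilde D^{-1/2}y$, so $Q(y_A)>0$ by Eq.~\ref{eq:Q}. Hence $\Delta_k>0$. It remains to find such subgraphs.

If $m=1$, then $\tilde T_{11}>T_{11}\ge0$ and $\Gamma$ is complete. If $m\ge2$, any two vertices in different groups are joined. In both cases $\Gamma$ is connected. For $k=0$ we use $\Gamma$ itself. By the Perron--Frobenius theorem, the smallest eigenvalue of $P$ is simple and has a positive eigenvector.

Under the additional hypothesis, $\Gamma$ has a Hamiltonian path that starts in group $s$ and, if $s'\ne s$, ends in group $s'$. This is clear if $\Gamma$ is complete. Otherwise $m\ge2$ and the groups have equal sizes. We then list the groups with $s$ first and, if $s'\ne s$, with $s'$ last, and run through this list $n_1$ times. In the order of the path, $P$ is tridiagonal with nonzero entries next to the diagonal. By the three-term recursion, an eigenvector is determined by its first entry, and also by its last. So all eigenvalues are simple and both end entries of every eigenvector are nonzero. This covers every $k<n$.

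3. Let $U$ and $V$ be the values of the two Hamiltonians at $w$. Then $\E[UX]-\E[VY]=\tilde D-D$ is positive semidefinite. Apply item 3 of Lemma~\ref{lem:comp} and integrate over $M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bn}]
For Eq.~\ref{eq:shared}, the numbers $v'$ and $t+1$ are the means of $r$ under the probability weights proportional to $\binom{p-1}{r-1}^2\beta^{2r}$ and $r\binom{p-1}{r-1}^2\beta^{2r}$, respectively. The derivative of each mean with respect to $\log\beta$ is twice the corresponding variance, which is positive. For Eq.~\ref{eq:layered}, we have $v_l'=a_l$, $T_{ll}=0$, and $T_{ll'}=\sqrt{a_la_{l'}}>0$ for $l\ne l'$. For $l\ge2$, $a_l$ is strictly increasing in $\lambda_l$. All claims now follow from Thm.~\ref{the:mono}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{the:main}]
Let $r$ be a random multi-index with probabilities $\epsilon_r^2$. Then $v_s'=\E r_s\le p_s$ and $v_{ss'}''=\E[r_sr_{s'}]-\delta_{ss'}\E r_s$. By the Cauchy--Schwarz inequality and $r_s^2\le p_sr_s$,
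\begin{equation}\label{eq:cs}
T_{ss'}+\delta_{ss'}=\frac{\E[r_sr_{s'}]}{\sqrt{\E r_s\,\E r_{s'}}}
\le\sqrt{\frac{\E r_s^2}{\E r_s}\cdot\frac{\E r_{s'}^2}{\E r_{s'}}}
\le\sqrt{p_sp_{s'}}=T^*_{ss'}+\delta_{ss'},
\end{equation}
where $T^*$ is the interaction matrix of $\eps^*$. Items 1 and 3 follow from the same items of Thm.~\ref{the:mono}, with $\teps=\eps^*$.

Suppose that $T=T^*$. Equality on the diagonal of Eq.~\ref{eq:cs} forces $r_s\in\{0,p_s\}$ almost surely. Equality in the Cauchy--Schwarz step makes any two coordinates of $r$ positive multiples of each other. Since $r\ne0$, we get $r=(p_1,\dots,p_m)$ almost surely. Thus $\eps\ne\eps^*$ implies $T\ne T^*$. The off-diagonal entries of $T^*$ are positive, and $T^*_{ss}=p_s-1$. Item 2 now follows from item 2 of Thm.~\ref{the:mono}.
\end{proof}

The two remaining theorems use the GOE. Let $G_N$ be the standard Gaussian element of $\Sym_N$, so that $\E[(y^\top G_Ny)(y'^\top G_Ny')]=\langle y,y'\rangle^2$. Its eigenvalues $\zeta_0\le\dots\le\zeta_{N-1}$ have joint density proportional to $e^{-\sum_i\zeta_i^2/2}\prod_{i<j}|\zeta_i-\zeta_j|$.

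\begin{lemma}\label{lem:goe}
For $N\ge2$ and $0\le k\le N-1$, we have $\E\zeta_k^2\le2N-3/2$.
\end{lemma}

\begin{proof}
Let $g$ and $z=(z_1,\dots,z_N)$ consist of independent standard Gaussians, independent of $G_N$. On the hemisphere $\{|y|=1,\ y_1\ge0\}$, the processes $y^\top G_Ny+g$ and $\sqrt2\langle z,y\rangle$ both have variance $2$. Their covariances satisfy $1+\langle y,y'\rangle^2\ge2\langle y,y'\rangle$. By Slepian's lemma, the maximum of the first is stochastically dominated by the maximum of the second. These maxima are $\zeta_{N-1}+g$ and $\sqrt2\,((z_1)_+^2+z_2^2+\dots+z_N^2)^{1/2}$. Therefore
\begin{equation}\label{eq:slep}
\E(\zeta_{N-1}+g)_+^2\le2N-1 .
\end{equation}

Next, $\zeta_{N-1}+g\ge\max\{(G_N)_{11},(G_N)_{22}\}+g$, and the right side has the law of $\sqrt{3/2}\,z_1+|z_2|/\sqrt2$. In polar coordinates this is $\sqrt2R\cos(\varphi-\pi/6)$, where $\E R^2=2$ and $\varphi$ is independent of $R$ and uniform on $[0,\pi]$. Hence
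\[
\E(\zeta_{N-1}+g)_-^2\le\frac4\pi\int_0^{\pi/3}\sin^2x\,dx=\frac23-\frac{\sqrt3}{2\pi}<\frac12 .
\]
Adding the two bounds and subtracting $\E g^2=1$ proves the claim for $k=N-1$. The case $k=0$ follows by symmetry.

Now let $0<k<N-1$, so that $N\ge3$. By interlacing, $\zeta_k$ lies between the extreme eigenvalues of a principal submatrix distributed as $G_{N-1}$. Eq.~\ref{eq:slep} for $N-1$, together with symmetry and Jensen's inequality, gives $|\E\zeta_k|\le\sqrt{2N-3}$. Since $\zeta_k$ is a $1$-Lipschitz function of $G_N$, the Gaussian Poincar\'e inequality gives $\Var\zeta_k\le1$. Thus $\E\zeta_k^2\le2N-2$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{the:gap}]
We first recall the GOE formula of \citet{ab} and \citet{fyo13} in our normalization. On the sphere, $n=\Lambda-1$ and $B_{ij}=-\delta_{ij}w$. By Lemma~\ref{lem:kr}, the pair $(H(w),X)$ can be realized as
\begin{equation}\label{eq:real}
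X=\sqrt{2t}\,G_n-\sqrt{1+t}\,zI,\qquad H=\omega z+\sqrt{1-\omega^2}\,z',\qquad \omega=\sqrt{\frac{v'}{1+t}},
\end{equation}
where $z,z'$ are standard Gaussians and $G_n,z,z'$ are independent. Put $h_k(x)=\E F_k(G_n-xI)$. For $t>0$, Eq.~\ref{eq:kr} becomes
\begin{equation}\label{eq:level}
\C_k(u,\eps)=c_\Lambda\,t^{n/2}\,\E\Big[\one\{H\le u\}\,h_k\Big(z\sqrt{\tfrac{1+t}{2t}}\Big)\Big],
\end{equation}
where $c_\Lambda$, and $c_\Lambda'$ below, are positive and depend only on $\Lambda$. The joint eigenvalue density shows that the eigenvalue $\zeta_k$ of $G_\Lambda$ has density $e^{-x^2/2}h_k(x)$, up to a factor that depends only on $\Lambda$. Hence $\C_k(\eps)=\Phi_k(t)$, where
\begin{equation}\label{eq:Phi}
\Phi_k(t)=c_\Lambda'\,\frac{t^{\Lambda/2}}{\sqrt{1+t}}\;\E\exp\Big(-\frac{t-1}{2(t+1)}\zeta_k^2\Big).
\end{equation}

Let $t>1$, and let $\E_t$ denote expectation under the GOE law reweighted by the exponential in Eq.~\ref{eq:Phi}. The weight is decreasing in $\zeta_k^2$, so Lemma~\ref{lem:goe} gives $\E_t\zeta_k^2\le\E\zeta_k^2\le2n+1/2$. Using Eq.~\ref{eq:theta},
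\[
(\log\Phi_k)'(t)=\frac{n+1}{2t}-\frac1{2(1+t)}-\frac{\E_t\zeta_k^2}{(1+t)^2}
\ge n\theta'(t)+\frac1{2t(1+t)}-\frac1{2(1+t)^2}\ge n\theta'(t).
\]
Integrating proves Eq.~\ref{eq:gap} when $1\le t\le\tilde t$. When $t\le\tilde t\le1$, it is item 1 of Thm.~\ref{the:mono}. When $t<1<\tilde t$, we combine these two cases through the pure $2$-spin model, whose ratio is $1$.

For optimality, fix $\eps$ with $t=1$, and let $\teps$ be pure of degree tending to infinity. By Eq.~\ref{eq:Phi}, $\log\Phi_k(\tilde t)=\frac n2\log\tilde t+O(1)$, while $\theta(\tilde t)=\frac12\log\tilde t+O(1)$. So no coefficient larger than $n$ is possible.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{the:saddle}]
Throughout, $\Lambda$, $p$ and $k$ are fixed. We claim that
\begin{equation}\label{eq:tail}
h_k(x)=\exp\big(-kx^2/2+o(x^2)\big)\qquad(x\to-\infty).
\end{equation}
If $x<0$ and $G_n-xI$ has index $k$, then the Frobenius norm satisfies $|G_n|^2\ge kx^2$. Also $F_k(G_n-xI)\le(|G_n|+|x|)^n$. Since $|G_n|$ has a chi distribution, the upper bound follows. For the lower bound, restrict the eigenvalue integral to configurations with one eigenvalue in each interval $[x-2i,x-2i+1]$, $1\le i\le k$, and one in each interval $[2i-1,2i]$, $1\le i\le n-k$. There, all factors of the Vandermonde product and of $|\det(G_n-xI)|$ are at least $1$, and the Gaussian weight is $e^{-kx^2/2+O(|x|)}$. This proves Eq.~\ref{eq:tail}.

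For a mixture with $t>0$, take $\omega$ from Eq.~\ref{eq:real} and put
\[
b=1+\frac{k(1+t)}{2t},\qquad \gamma=\frac{\omega^2}{b}+1-\omega^2\in(0,1).
\]
Write Eq.~\ref{eq:level} as an integral over the half-plane $\omega z+\sqrt{1-\omega^2}z'\le u$. By Eq.~\ref{eq:tail}, the integrand is $\exp(-(bz^2+z'^2)/2+o(z^2))$ as $z\to-\infty$. The half-plane contains the unit square whose upper right corner is $\frac u\gamma(\omega/b,\sqrt{1-\omega^2})$, and at that corner $bz^2+z'^2=u^2/\gamma$. Hence
\[
\C_k(u,\eps)\ge\exp\Big(-\frac{u^2}{2\gamma}+o(u^2)\Big).
\]
For the pure model, $\omega=1$ and $H=z$, and the corresponding value of $\gamma$ is $\gamma^*=1/b$. Integrating Eq.~\ref{eq:tail} over $z\le u$ gives
\[
0<\C_k(u,\eps^*)\le\exp\Big(-\frac{u^2}{2\gamma^*}+o(u^2)\Big).
\]

It remains to show that $\gamma>\gamma^*$. With $r$ distributed according to $\epsilon_r^2$, we have $1+t=\E r^2/v'$, and so
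\[
\frac{k}{1-\gamma}=\frac{(k+2)(1+t)-2}{v'}=(k+2)\Big(1+\frac{\Var r}{v'^2}\Big)-\frac2{v'} .
\]
The given mixture has $v'=p-1/3$ and $\Var r=2/9$. The pure one has $v'=p$ and $\Var r=0$. Writing $v'=p-1/3$ and using $k\ge1$, we obtain
\[
\frac k{1-\gamma}-\frac k{1-\gamma^*}=\frac{2(k+2)}{9v'^2}-\frac2{3pv'}\ge\frac2{3v'}\Big(\frac1{v'}-\frac1p\Big)>0 .\qedhere
\]
\end{proof}

\end{document}
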